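# Online $k$-Way Matching with Delays and Withdrawals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-way Min-cost Perfect Matching with Delays ($k$-MPMD) when the cost of a group is an arbitrary nonnegative function of its $k$ locations. Melnyk, Wang and Wattenhofer showed that several generalized metrics admit no competitive algorithm, and introduced the $H$-metrics to obtain one. We show that no metric axiom is needed if the online algorithm may withdraw a group, without a refund, and return its members to the queue. Against the offline optimum of the original problem, we give a deterministic $O(k+k\log_k\min\{m,\Delta\})$-competitive algorithm, where $m$ is the number of requests and $\Delta$ is the aspect ratio of the costs. For $k\ge3$, this is optimal among deterministic algorithms in its dependence on $k$ and on $\min\{m,\Delta\}$. For fixed $k\ge 3$, it is also optimal among randomized algorithms. Withdrawals can be replaced by computer players that are added in batches of $k$, at a loss of $O(\log k)$. Under one axiom, which for $k=2$ is the triangle inequality, neither device is needed. This gives a logarithmic ratio in the original model for some costs that are far from every $H$-metric. The algorithms solve offline instances exactly, and we do not bound their running time.

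## 1 Introduction

A gaming platform has to seat arriving players at tables of size $k$. It wants each table to be a good match, and it wants nobody to wait long. What makes a good match need not resemble a distance. A table may need complementary roles, or two teams of equal strength, and three players who would enjoy a game together may be pairwise very different.

Emek, Kutten and Wattenhofer [7] formalized the case $k=2$, and Azar, Chiplunkar and Kaplan [3] asked which costs allow an extension to larger $k$. Melnyk, Wang and Wattenhofer [13] proved that on $2$-metrics and $D$-metrics ($k=3$), $n$-metrics ($k\ge4$) and $K$-metrics ($k\ge5$), the competitive ratio is not bounded by any function of the number $n$ of points. They then strengthened the axioms until the cost could be embedded into trees.

All their counterexamples use the same mechanism. The algorithm forms a cheap group, and a moment later other requests arrive that needed its members. The loss is unbounded because their model forbids withdrawing a group. A platform, however, can call players back, or let computer players take their seats. We therefore ask: *which axioms are still needed if groups can be withdrawn, and what is the competitive ratio then?*

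Withdrawals do not make the problem trivial, since every group that is ever formed must be paid for. One arrival can change the entire offline optimum, and there is no tree embedding to guide the algorithm. Nevertheless, no axiom is needed. Over all cost functions and inputs with at most $m$ requests, the optimal deterministic ratio is
$$\Theta\!\left(\frac{k\log m}{\log k}\right)\qquad (k\ge3,\ m\text{ at least a fixed power of }k).$$

The paper is organized as follows. Section 3 defines the model, and Section 4 proves the lower bounds. They already hold on $n$-metrics, on $D$-metrics for $k=3$, and on $K$-metrics for $k\ge5$. Section 5 presents the algorithm. It also gives a ratio that depends only on $n$ and $k$ whenever $k$ requests at one point can be matched for free, as in all the spaces of [13]. Section 6 removes the withdrawals, first using computer players and then, under an axiom, in the original model.

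## 2 Related Work

For $k=2$ on a metric, the randomized ratio $O(\log^2n+\log\Delta)$ of [7] was improved to $O(\log n)$ in [3]. Ashlagi et al. [2] proved a lower bound of $\Omega(\log n/\log\log n)$. Dufay and Wattenhofer [6] gave a deterministic $O(\log^5m)$-competitive algorithm. Ahmadian et al. [1] and Kuo [11] improved this to $O(\log m)$.

For $k$-way matching on $H$-metrics, the randomized ratio $O(k^5\log n)$ of [13] was followed by the deterministic ratios $O(k^2m)$ of Kakimura and Nakayoshi [10] and $O(k^3\log m)$ of [1]. All three reduce the cost to pairwise distances. Pavone et al. [14] study hypergraph matching with deadlines in place of waiting costs. Recourse has been studied for metric matching without delays [9, 12]. There one counts reassignments and pays for the current matching only, while we pay for every group ever formed.

Several of our tools have precedents. The lower bound on the optimum that we track is the minimum of a work function [5]. Rebuilding at geometric intervals goes back to Bentley and Saxe [4]. Charging requests of a given age to the recent growth of a lower bound is also the plan of [1], where that bound comes from moat growing in a metric. Our lower bounds separate costs by age, as in the chronogram method [8], and use free groups as connectors, as in [13]. The reduction in Section 6.2 extends the idea of deriving an irrevocable matching from a revocable one by the triangle inequality [11, 15].

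## 3 The $k$-MPMD Problem with Withdrawals

We are given a set $V$ of $n$ points and a *cost function* $d$, not identically zero, that assigns a nonnegative real to every multiset of $k\ge2$ points. Its *aspect ratio* $\Delta$ is its largest value divided by its smallest positive value.

Requests arrive at points of $V$ at nonnegative times. Their number $m$ is a multiple of $k$ and is unknown to the algorithm. A request is *open* while it has arrived and is in no group. The algorithm may form a group $S$ from any $k$ open requests and pay the *space cost* $d(S)$ of their locations. Its *time cost* is the integral of the number of open requests. Every request must end up in a group. A group at a single point is *homogeneous*.

This is the original model. We consider two additional operations.

* **Withdrawal.** The algorithm dissolves a group. Its space cost is not refunded, and its members are open again from that moment. The time they spent in the group does not count as waiting.
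* **Bots.** The algorithm creates $k$ additional requests at one point. They must be matched, and they incur space and time cost like all others. They are not counted in $m$.

The benchmark $\mathrm{OPT}$ is always the offline optimum of the original model, which uses neither operation. As in [13], the competitive ratio is the supremum of $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ over all inputs. The state of an algorithm at time $t$ is its state after all actions at $t$.

## 4 Impossibility Results

**Theorem 1.** *Let $k\ge3$ and $h\ge1$. In each of the following cases there is a cost function with $n,\Delta\le N^3$ for which the bound holds on inputs with $m\le N^3$.*

*(a) For $N=k(16k)^h$, every deterministic algorithm with withdrawals has ratio at least $(k-1)h/64$.*

*(b) For $N=k\cdot32^h$, every randomized algorithm with both withdrawals and bots has ratio at least $h/128$ against an oblivious adversary.*

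*These cost functions are $n$-metrics. They are $D$-metrics for $k=3$ and $K$-metrics for $k\ge5$.*

For $m$ at least a fixed power of $k$, the two bounds are $\Omega(k\log m/\log k)$ and $\Omega(\log m)$.

The offline solution will keep just one request open, whose location encodes $h$ secret digits. The digits are renewed on different time scales and are revealed late. For each digit separately, the online algorithm must either rebuild a long chain of groups or leave $\Omega(k)$ requests open.

### 4.1 The Construction

Let $\alpha=k$ in case (a) and $\alpha=2$ in case (b). Put $L_j=k(16\alpha)^j$ for $0\le j\le h$, so that $N=L_h$. For each *level* $j\in[h]$, divide the *steps* $1,\dots,N$ into *blocks* $(\sigma,\sigma+L_j]$, where $L_j$ divides $\sigma$. In such a block, put
$$r=\frac{L_j}{4\alpha}=4L_{j-1},\qquad e_i=\sigma+\frac{L_j}2+2ri\quad(0\le i<\alpha).$$
At the steps $e_1,\dots,e_{\alpha-1}$, the adversary *eliminates* distinct values $x_1,\dots,x_{\alpha-1}\in[\alpha]$. One value survives.

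Let $\Lambda_s$ be the set of levels that have an elimination at step $s$. A *signal* for step $s$ is a vector $\zeta\in[\alpha]^{\Lambda_s}$. The *true signal* $\zeta_s$ lists the values eliminated at step $s$. A vector $b\in[\alpha]^h$ is *compatible* with $\zeta$ if $b_j\ne\zeta_j$ for all $j\in\Lambda_s$.

For $0\le s\le N+1$, the points of step $s$ are $p(s,b)$ and $q(s,b)$ for all $b\in[\alpha]^h$, a point $z(s,\zeta)$ for each signal, and a point $y(s)$. The costs are as follows.

* Homogeneous groups cost $0$.
* An *A-group* of step $s$ consists of $p(s,b)$, $q(s,b)$ and $k-2$ copies of $z(s,\zeta)$, where $b$ is compatible with $\zeta$. It costs $1$.
* A *B-group* of step $s$ consists of $q(s,b)$, $p(s+1,b')$ and $k-2$ copies of $y(s)$, where $b_j=b'_j$ whenever $L_j\nmid s$. It costs $1/k$.
* Every other group is *expensive* and costs $N^2$.

Appendix A verifies the metric axioms.

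At each time $s=1,\dots,N$, the following requests arrive: $k-2$ at $z(s,\zeta_s)$, $(k-1)(k-2)$ at $y(s)$, and $k$ at every $q(s,b)$ and every $p(s+1,b)$. The two ends are special. Fix a vector $o$. At time $N$, the requests at the points $p(N+1,\cdot)$ are replaced by $k-1$ requests at $p(N+1,o)$. At time $0$, there arrive $k-1$ requests at $q(0,o)$, $(k-1)(k-2)$ at $y(0)$, and $k$ at every $p(1,b)$. Since $k\alpha^h\le N/16$, we have $n,m,\Delta\le N^3$.

**Lemma 1.** *For every choice of eliminated values, $\mathrm{OPT}\le4N$.*

*Proof.* Let $b(s)$ list the surviving values of the $h$ blocks that contain $s$, and let $b(0)=b(N+1)=o$. At time $s$, form one A-group with vector $b(s)$ if $s\ge1$, and $k-1$ B-groups from $b(s)$ to $b(s+1)$. Match the requests at all unused $p$- and $q$-points homogeneously. For $s<N$ this leaves one open request, at $p(s+1,b(s+1))$, and for $s=N$ it leaves none. The total cost is at most $N+(N+1)+N$. ∎

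### 4.2 The Cost of an Online Algorithm

Fix a deterministic algorithm, and suppose for now that it forms no expensive group. Put $\kappa=k/\gcd(k,k-2)$, so that $\kappa\ge\max\{2,k/2\}$.

Fix a block of level $j$. At a given time, let $\varphi_s(x)$ be the number, modulo $\kappa$, of A-groups of step $s$ with $b_j=x$ that the algorithm holds. *Round $i$* is the time interval $[e_i+r,e_i+2r)$. It is *clean* if at some time in it fewer than $\kappa$ requests are open at the points of the steps in $(\sigma,e_i+k]$. Let $t_i$ be the first such time.

**Lemma 2.** *If round $i$ is clean, then at time $t_i$ the vectors $\varphi_s$ with $\sigma+k\le s\le e_i$ all equal one vector $\varphi$. It satisfies $\sum_x\varphi(x)=1$ and $\varphi(x_1)=\dots=\varphi(x_i)=0$.*

*Proof.* All requests of the steps up to $e_i+k$ have arrived. Bots and homogeneous groups do not affect counts modulo $k$.

Suppose that a step $s$ in this range has no open request. Counting modulo $k$ at $z(s,\zeta)$ and cancelling the factor $k-2$ gives
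$$\#\{\text{A-groups using }z(s,\zeta)\}\equiv\mathbf 1[\zeta=\zeta_s]\pmod\kappa.\tag{1}$$
In particular, the number of A-groups of step $s$ is $1$ modulo $\kappa$.

Choose steps $s'\in(\sigma,\sigma+k]$ and $s''\in(e_i,e_i+k]$ without open requests. Let $X$ consist of the points $q(s',\cdot)$, $y(s')$, $p(s'',\cdot)$ and all points of the steps strictly between $s'$ and $s''$. Modulo $k$, the number of requests in $X$ is
$$(s''-s')(k-1)(k-2)+(s''-s'-1)(k-2)\equiv2.$$
Each A-group of step $s'$ or $s''$ has one member in $X$, and every other group has $0$ or $k$. By (1), the number of open requests in $X$ is divisible by $\kappa$. It is smaller than $\kappa$, so it is zero.

For $s'\le s<s''$, the B-groups of step $s$ preserve digit $j$. Let $g_s(x)$ count those in which this digit is $x$. Counting at the points $q(s,b)$ and at the points $p(s+1,b)$ with $b_j=x$ gives $\varphi_s(x)\equiv-g_s(x)\equiv\varphi_{s+1}(x)$. So the vectors agree, and their entries sum to $1$.

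Finally, let $s=e_l$ with $1\le l\le i$. In case (a) there are no bots. Every A-group of step $s$ therefore uses the true signal and has $b_j\ne x_l$. In case (b) we have $\alpha=2$, so the A-groups with $b_j=x_l$ are exactly those whose signal has $\zeta_j\ne x_l$. None of these signals is true, and (1) gives $\varphi(x_l)=0$. ∎

Call a round $i\ge1$ a *hit* if round $i-1$ is not clean, or if $\varphi(x_i)\ne0$ at time $t_{i-1}$. Give each hit of level $j$ the weight $L_j/16$, and let $\Gamma$ be the total weight of all hits.

**Lemma 3.** *The algorithm pays at least $\Gamma$.*

*Proof.* Charge $1/2$ to each formation and each withdrawal of an A-group. These charges total at most the space cost. Consider a hit $i$ of level $j$.

Suppose that round $i-1$ or round $i$ is not clean. The open requests counted in that round incur time cost at least $\kappa r\ge L_j/8$. Each round is used for at most two hits.

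Otherwise, by Lemma 2, the value $\varphi_s(x_i)$ changes during $(t_{i-1},t_i]$ for every $s\in(\sigma+L_j/8,\sigma+L_j/4]$. The corresponding charges total at least $L_j/16$.

In both cases, a cost incurred at time $t$ at step $s$ is counted only if $L_{j-1}<t-s\le L_j$. Hence different levels count different costs. Within a level, different blocks use different steps, and within a block the rounds are disjoint, as are the intervals $(t_{i-1},t_i]$. ∎

*Proof of Theorem 1.* If the algorithm ever forms an expensive group, define clean rounds and hits for the algorithm that stops acting just before doing so. The true cost is then at least $N^2\ge khN/16\ge\Gamma$. So Lemma 3 holds for all algorithms.

In case (a), round $i-1$ ends before the adversary has to choose $x_i$. If that round is clean, Lemma 2 provides a value $x$ with $\varphi(x)\ne0$ that has not been eliminated, and the adversary chooses it. Otherwise it chooses any remaining value. Every round $i\ge1$ is a hit, so $\Gamma=(k-1)hN/16$.

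In case (b), choose $x_1$ uniformly and independently in each block. Since $\varphi\ne0$ after a clean round $0$, round $1$ is a hit with probability at least $1/2$. So $\mathbb E[\Gamma]\ge hN/32$ for every deterministic algorithm.

Lemma 1 and, in case (b), Yao's principle finish the proof. ∎

## 5 An Algorithm for Arbitrary Cost Functions

The algorithm follows a recent offline optimum on recent requests, and older optima on older requests. Two optima may have no group in common. We join them at a moment when both have few open requests, and drop the groups that span this moment. Such a moment must exist unless the optimal cost has recently grown.

### 5.1 Offline Plans

A *plan* $M$ is a set of disjoint groups, each of which is *completed* when its last request arrives. Let $u(M,s)$ be the number of requests that have arrived by time $s$ and are in no group completed by then. Put
$$\mathrm{cost}(M,t)=\sum_{S\in M\text{ completed by }t}d(S)+\int_0^tu(M,s)\,ds .$$
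Let $M_t$ be the plan on the requests arrived by time $t$ that minimizes $\mathrm{cost}(M,t)$. Break ties first by minimizing $u(M,t)$ and then by minimizing $\sum_{S\in M}2^{\mathrm{index}(S)}$, where the possible groups are numbered as they become available. For $t<0$, let $M_t$ be empty.

Between arrivals, $\mathrm{cost}(M,\cdot)$ is linear with slope $u(M,\cdot)$. So $M_t$ is right-continuous in $t$ and changes finitely often.

### 5.2 Joining the Plans

Scale costs and time by the same factor so that the smallest positive cost is $1$. Fix an integer $\lambda\ge2$, and put
$$J=2+\lceil\log_\lambda\Delta\rceil,\qquad \tau_j=\lambda^{\min\{j,J\}-2}\quad(j\ge1).$$
At time $t$, define the *checkpoints*
$$a_0=t,\qquad a_j=\tau_j\lfloor t/\tau_j\rfloor\quad(1\le j\le J),\qquad a_j=a_{j-1}-\tau_J\quad(j>J).$$
For $j\ge1$, define the window $W_j=[a_j-2\tau_j,\,a_j-\tau_j)$ and
$$E_j=\min_{c\in W_j}\big(u(M_{a_j},c)+u(M_{a_{j-1}},c)\big).$$
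The *cut* $c_j$ is the earliest point of $W_j$ that attains this minimum. Put $c_0=t$. The window $W_{j+1}$ lies entirely before $W_j$, so the *segments* $I_j=(c_{j+1},c_j]$, $j\ge0$, partition $(-\infty,t]$.

> **Algorithm 1.** At every moment:
>
> 1. For each $j\ge0$, *select* the groups of $M_{a_j}$ whose requests all arrive in $I_j$. For $j\in\{0,1\}$, select only those of cost $0$.
> 2. Withdraw the groups that have ceased to be selected, and form the newly selected ones.
> 3. Call a request *abandoned* if it arrives in some $I_j$ with $j>J$ and is in no selected group. Whenever $k$ abandoned requests are open, match them permanently.

When $a_J$ advances, each segment $I_j$ with $j>J$ becomes $I_{j+1}$ and keeps its plan. So an abandoned request stays abandoned. Eventually all requests lie in such segments, and since $k$ divides $m$, all are matched.

**Theorem 2.** *Let $\eta=1+\log_\lambda\min\{m,\Delta\}$. For every cost function and every $k\ge2$, Algorithm 1 has space cost $O(\lambda\eta)\,\mathrm{OPT}$ and time cost $O(k\eta)\,\mathrm{OPT}$. For $\lambda=k$, it is $O(k+k\log_k\min\{m,\Delta\})$-competitive.*

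The impossibility results of [13] concern ratios that depend on $n$ alone. These too disappear with withdrawals.

**Theorem 3.** *If homogeneous groups cost $0$, there is a deterministic $O(kn^{k+1})$-competitive algorithm with withdrawals.*

Both proofs are in Appendix B.

## 6 Reductions

### 6.1 Bots Instead of Withdrawals

**Theorem 4.** *For every cost function, there is a deterministic $O(k+k\log\min\{m,\Delta\})$-competitive algorithm that uses bots and never withdraws a group.*

*Proof.* Simulate Algorithm 1 with $\lambda=2$, keeping the same number of open requests at every point. When it forms a group, form one at the same locations.

When it withdraws a group $S$ at $v_1,\dots,v_k$, create $k$ bots for each $v_i$ and form $k-1$ groups at these locations. This costs $(k-1)d(S)$ and leaves one new open request for each $v_i$.

The time cost is unchanged, and the space cost grows by a factor of at most $k$. Apply Theorem 2. ∎

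Here every real player is matched once and pays for the whole wait, exactly as in the original model. By Theorem 1(b), the ratio is optimal for fixed $k\ge3$.

### 6.2 The Original Model

For a multiset $X$ of points whose size is divisible by $k$, let $F(X)$ be the minimum cost of partitioning it into groups. Consider the following axiom.

**$\mathcal C$.** *Homogeneous groups cost $0$, and $F(X)\le F(X+k\cdot v)$ for all such $X$ and all $v\in V$.*

For $k=2$, the inequality is equivalent to the triangle inequality.

**Theorem 5.** *If $d$ satisfies $\mathcal C$, there is a deterministic $O(k^3+k^3\log_k\min\{m,\Delta\})$-competitive algorithm that uses neither withdrawals nor bots.*

*Proof.* The function $F$ is subadditive, and by $\mathcal C$ it depends only on multiplicities modulo $k$. Simulate Algorithm 1 with $\lambda=k$. Let $X$ and $Y$ be the multisets of locations of the real and the simulated open requests. Their sizes agree modulo $k$, so we can define
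$$\Phi=F\big(X+(k-1)Y\big).$$
An arrival adds $k$ copies of a point to the argument and leaves $\Phi$ unchanged. A simulated formation of $S$ adds $S$ modulo $k$ and raises $\Phi$ by at most $d(S)$. A simulated withdrawal raises it by at most $(k-1)d(S)$.

After each event, take an optimal partition of $X+(k-1)Y$ and form those parts that consist entirely of elements of $X$. This lowers $\Phi$ by at least their cost. Since $\Phi$ starts at $0$ and is nonnegative, the real space cost is at most $k$ times the simulated one.

Each remaining part contains an element of $(k-1)Y$. So afterwards $|X|\le(k-1)^2|Y|$, which bounds the time cost and shows that all requests are eventually matched. Apply Theorem 2. ∎

For $k=2$, the bound in terms of $m$ is that of [1, 11]. For larger $k$, the theorem applies to costs that have no approximation by pairwise distances.

**Example.** Consider a game of two against two in which it matters more that partners are close than that opponents are. Let $V$ be the leaves of a rooted tree. Each edge $e$ has a weight $w_e>0$ and a modulus $\mu_e\in\{2,4\}$, and the moduli do not decrease towards the root. Write $X_e$ for the number of elements of $X$ below $e$. For $k=4$, put
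$$d(S)=\sum_ew_e\,(S_e\bmod\mu_e).$$
Subadditivity of residues gives $F(X)\ge\sum_ew_e(X_e\bmod\mu_e)$. Equality is attained by working bottom-up: below each edge, pair up as many single elements as possible, and if the modulus is $4$, also join as many pairs as possible into groups. Hence $\mathcal C$ holds.

Now attach two leaves $a,b$ to the root, each by a lower edge with $(\mu,w)=(2,1)$ and an upper edge with $(\mu,w)=(4,\varepsilon)$. Then $d(a,a,b,b)=4\varepsilon$ and $d(a,a,a,b)=2+4\varepsilon$. In an $H$-metric these two values differ by a factor of at most $3$. So these costs are not within any bounded factor of $H$-metrics.

## 7 Discussion

For fixed $k$, a ratio logarithmic in the number of requests requires no geometry once groups can be withdrawn or bots can be added. An axiom is used only to turn a revocable solution into an irrevocable one.

Two gaps remain. When homogeneous groups are free and $k\ge3$ is fixed, the optimal ratio in terms of $n$ alone lies between $\Omega(\log n)$ and $O(n^{k+1})$. We also do not know whether randomization improves the dependence on $k$.

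## Appendix A: The Axioms in Theorem 1

We use the definitions of [13]. The cost function of Section 4.1 is symmetric and vanishes exactly on homogeneous groups. Every A- or B-group has exactly three distinct points: a $p$-point, a $q$-point and a point of neither kind.

An $n$-metric must satisfy $d(v_1,\dots,v_k)\le d(v_1,\dots,v_{k-1},a)+d(a,\dots,a,v_k)$. This is trivial for $a=v_k$. Otherwise the last term has the maximum value $N^2$.

A $K$-metric must also satisfy $d(v_1,\dots,v_1,v_2)\le d(v_1,\dots,v_k)$ for distinct $v_2,\dots,v_k$. For $k\ge5$, the right side involves at least four distinct points and equals $N^2$.

A $D$-metric must satisfy $d(v_1,v_2,v_3)\le d(v_1,v_2,a)+d(v_1,a,v_3)+d(a,v_2,v_3)$. This is trivial if $a$ is one of the $v_i$. Otherwise one group on the right is expensive, since $a,v_1,v_2,v_3$ cannot be of four different kinds.

## Appendix B: Competitiveness Analysis

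Put $P(t)=\mathrm{cost}(M_t,t)$, with $P(t)=0$ for $t<0$. Let $G(t,\tau)=P(t)-P(t-\tau)$ be its recent growth.

**Lemma 4.**

*(a) $P$ is nondecreasing, $P\le\mathrm{OPT}$, and $G(t,\tau)\le m\tau$.*

*(b) If $t-\tau\le a\le t$, then $M_a$ incurs space and time cost at most $G(t,\tau)$ in total during $(t-\tau,a]$.*

*(c) $\int G(t,\tau)\,dt\le\tau\,\mathrm{OPT}$, and $\sum_{t\in\tau\mathbb Z}G(t,i\tau)\le i\,\mathrm{OPT}$ for integers $i\ge1$.*

*(d) $\int u(M_t,t)\,dt\le\mathrm{OPT}$.*

*(e) If $c\le a$ and $u(M_a,c)=0$, then the set $Q_c$ of groups of $M_a$ completed by time $c$ depends only on $c$.*

*Proof.* For $s\le a$, the groups of $M_a$ completed by time $s$ form a candidate for $M_s$. Hence $P(s)\le\mathrm{cost}(M_a,s)\le P(a)$, which gives monotonicity and (b). Comparing $M_t$ with the offline optimum and with $M_{t-\tau}$ gives the rest of (a).

Part (c) follows by telescoping. For (d), note that $P$ grows at rate $u(M_t,t)$ wherever $M_t$ is constant.

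In (e), the set $Q_c$ is a perfect matching of the requests arrived by time $c$. Replacing it by another such matching leaves $u(\cdot,a)$ unchanged and changes the cost and the index sum additively. So $Q_c$ is the unique perfect matching of these requests that minimizes first the cost and then the index sum. ∎

The definition of the checkpoints gives $W_j\subset(t-3\tau_j,t]$ for $1\le j\le J$, and $W_{J+1}\subset(t-4\tau_J,t]$. We bound the minimum defining $E_j$ by the average over $W_j$ and apply Lemma 4(b) to both plans. This gives
$$E_j\le\frac{2G(t,4\tau_j)}{\tau_j}\quad(1\le j\le J+1),\qquad E_j\le\frac{2G(a_{j-1},3\tau_J)}{\tau_J}\quad(j>J).\tag{2}$$

**Observation 1.** *At most $u(M_{a_j},c_j)+(k-1)\,u(M_{a_j},c_{j+1})$ requests arrive in $I_j$ and belong to no group of $M_{a_j}$ that lies entirely in $I_j$.*

*Proof.* Such a request is either open under $M_{a_j}$ at time $c_j$, or its group has a member that arrived by time $c_{j+1}$. That member is open at time $c_{j+1}$ and has $k-1$ partners. ∎

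**Lemma 5.** *The space cost is $O(\lambda J)\,\mathrm{OPT}$.*

*Proof.* Selected groups of positive cost lie in segments $I_j$ with $j\ge2$. These segments and their plans depend only on $a_1,a_2,\dots$, so they change only at multiples of $\tau_1$. The *level* of such a time $t$ is the largest $j\le J$ with $t\in\tau_j\mathbb Z$.

Suppose that $t$ has level $j<J$. The segments $I_i$ with $i>j+1$ and their plans are unchanged. The segment $I_{j+1}$ keeps its plan and its left end, and its right end moves within $W_{j+1}$. The segments $I_0,\dots,I_j$ now all use $M_t$.

Every newly selected group therefore belongs to $M_t$ or $M_{a_{j+1}}$, and is completed after $t-3\tau_{j+1}$. By Lemma 4(b), these groups cost at most
$$2G(t,3\tau_{j+1}).\tag{3}$$
By Lemma 4(c), all times of level $j$ together cost at most $6\lambda\,\mathrm{OPT}$.

At a time of level $J$, every newly selected group lies after $c_{J+2}\ge t-4\tau_J$ and belongs to $M_t$ or $M_{t-\tau_J}$. These groups cost at most $2G(t,4\tau_J)$, which sums to at most $8\,\mathrm{OPT}$.

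Finally, by Observation 1, (2) and Lemma 4(c), the number of abandoned requests is always at most $k\sum_{j>J}E_j\le6k\,\mathrm{OPT}/\tau_J$. Each group of them costs at most $\Delta\le\tau_J$, for a total of at most $6\,\mathrm{OPT}$. ∎

**Lemma 6.** *The time cost is $O(kJ)\,\mathrm{OPT}$.*

*Proof.* Let $D(t)$ count the groups that Step 1 omits in $I_0$ and $I_1$ because their cost is positive. Each costs at least $1$ and is completed after $c_2>t-3$. So $D(t)\le2G(t,3)$. Put
$$U(t)=u(M_t,t)+D(t)+\sum_{j=1}^{J+1}E_j(t).$$
By Observation 1, at most $kU(t)$ open requests are not abandoned.

Fewer than $k$ abandoned requests are open. If there are any, then either $U(t)\ge1$, or the number of arrivals so far is not divisible by $k$. In the second case, the offline optimum also has an open request. The time cost is therefore at most
$$2k\int U(t)\,dt+k\,\mathrm{OPT}.\tag{4}$$
By (2) and Lemma 4(c), $\int E_j\le8\,\mathrm{OPT}$ for $j\le J+1$, and $\int D\le6\,\mathrm{OPT}$. Lemma 4(d) bounds the remaining term. ∎

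*Proof of Theorem 2.* Lemmas 5 and 6 give the bounds in terms of $\Delta$. It remains to show that only $O(1+\log_\lambda m)$ levels matter.

*High levels.* Let $J'\ge2$ be least with $\lambda^{J'-2}>2\,\mathrm{OPT}$, and suppose that $J'<J$. Run the algorithm with either $J$ or $J'$ as its top level. For $j\ge J'$, (2) gives $E_j<1$, and hence $E_j=0$.

By Lemma 4(e), the groups selected in $I_j$ are then $Q_{c_j}\setminus Q_{c_{j+1}}$. Their union over $j\ge J'$ is the perfect matching $Q_{c_{J'}}$. The checkpoints and cuts with index at most $J'$ are the same in both runs. So the two runs select the same groups and abandon nothing.

The inequality $\tau_J\ge\Delta$ was used only for abandoned requests. We may therefore replace $J$ by $\min\{J,J'\}$ and assume that $J=2$ or $\tau_{J-1}\le2\,\mathrm{OPT}$.

*Low levels.* If $\mathrm{OPT}<\lambda m^2$, then $J=O(1+\log_\lambda m)$ and we are done. Otherwise, let $i\in[2,J]$ be largest with $\tau_i\le\mathrm{OPT}/(\lambda m^2)$. Then $J-i=O(1+\log_\lambda m)$.

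A time $t$ of level $j<i$ selects a new group only if some request arrives in $(t-3\tau_{j+1},t]$. There are at most $3\lambda m$ such times. By (3) and Lemma 4(a), each costs at most $6m\tau_{j+1}$. The levels below $i$ thus contribute space cost at most
$$18\lambda m^2\sum_{j<i}\tau_{j+1}\le36\lambda m^2\tau_i\le36\,\mathrm{OPT}.$$

For the time cost, let $Y(t)$ count the arrivals in $(t-3\tau_i,t]$. This interval contains $I_0,\dots,I_{i-1}$. So (4) also holds with $U$ replaced by $Y+\sum_{j=i}^{J+1}E_j$, and $\int Y=3m\tau_i\le3\,\mathrm{OPT}$.

Both lemmas therefore hold with $J-i+1$ in place of $J$. ∎

*Proof of Theorem 3.* The *type* of a group is its multiset of locations. There are at most $n^k$ types. For a type $T$ of cost $w>0$, let $g_T(t)\in\{0,\dots,k-1\}$ be the number of groups of type $T$ in $M_t$, modulo $k$. Put $\hat g_T(t)=g_T(w\lfloor t/w\rfloor)$. Call a time $t$ *good* if $u(M_t,t)=0$ and $\hat g_T(t)=g_T(t)$ for all types of positive cost.

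At good times, the algorithm holds a perfect matching with exactly $g_T(t)$ groups of each type $T$ of positive cost. One exists, because $k$ groups of the same type can be rearranged into homogeneous groups. Requests at one point are interchangeable, so the algorithm only has to withdraw the surplus and form the missing groups of each type. At other times, it just forms homogeneous groups whenever possible, which leaves fewer than $kn$ requests open.

We claim that if $a\le t\le a+w$ and $G(t,2w)<w/2$, then $g_T(a)=g_T(t)$. By Lemma 4(b), the integral of $u(M_a,\cdot)+u(M_t,\cdot)$ over $[a-w,a)$ is less than $w$. So both terms vanish at some time $c$ in this interval. The two plans agree up to time $c$ by Lemma 4(e). By Lemma 4(b), neither completes a group of cost $w$ afterwards. This proves the claim.

By Lemma 4(c), the times with $G(t,2w)\ge w/2$ have measure at most $4\,\mathrm{OPT}$. By the claim and Lemma 4(d), the times that are not good have measure at most $(1+4n^k)\,\mathrm{OPT}$. So the time cost is $O(kn^{k+1})\,\mathrm{OPT}$.

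The claim and Lemma 4(c) also show that $\hat g_T$ changes at most $4\,\mathrm{OPT}/w$ times, each time by less than $k$. The number of groups of type $T$ ever formed is at most the total variation of $\hat g_T$. They cost at most $4k\,\mathrm{OPT}$, so the space cost is at most $4kn^k\,\mathrm{OPT}$. ∎
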